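\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\def\N{{\mathbb N}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\e{\varepsilon}
\def\p{\partial}
\def\PP{{\mathcal P}}
\def\UU{{\mathcal U}}
\DeclareMathOperator*{\Argmin}{Argmin}
\DeclareMathOperator{\ch}{co}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\lin}{span}

\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title[Minimizer Sets of Bounded Dimension]{Minimizer Sets of Bounded Dimension and the Limits of Essential Strict Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ruf and Schmidt showed that, under compactness and growth assumptions, uniqueness of the minimizer for every linear tilt makes the biconjugate essentially strictly convex. We show that not even an approximate version holds once segments of minimizers are allowed. There is a dual Banach space with an equivalent dual norm whose square has at most a segment of minimizers under every weak$^*$ continuous tilt, although no weak$^*$ lower semi-continuous, essentially strictly convex function on this space is finite on a ball. Its predual has a $2$-smooth norm but no equivalent G\^ateaux smooth norm.

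For functions on dual Banach spaces whose tilts have weak$^*$ compact sublevel sets, a uniform bound on the dimension of the minimizer sets still gives uniqueness for a dense set of tilts. The analogue on $\R^\N$ is false: there every tilt can have exactly two minimizers.
\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a real locally convex Hausdorff space. Call a proper function $f\colon X\to(-\infty,\infty]$ \emph{admissible} if $f-y$ has compact sublevel sets for every $y\in X'$, and put
\[
M_f(y)=\Argmin_{x\in X}\, f(x)-\langle y,x\rangle,\qquad d(f)=\sup_{y\in X'}\dim M_f(y).
\]
By the theorem of Ruf and Schmidt \cite[Thm.~1]{RS}, an admissible $f$ has $d(f)=0$ exactly when $f=f^{**}$ on $\dom(\p f^{**})$ and $f^{**}$ is essentially strictly convex. We ask what is left of these two conclusions when $d(f)$ is only assumed to be finite.

The first conclusion has a natural extension. If $d(f)\le k$, then at every point of $\dom f^{**}$ the measure representing $f^{**}$ in \cite[Lemma~1]{RS} can be chosen with at most $k+1$ atoms and no other mass (Proposition~\ref{atoms}). The second conclusion can fail at every point: on $\R^\N$ there is an admissible function all of whose tilts have exactly two minimizers (Proposition~\ref{two}).

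That example exploits a space of tilts which is not a Banach space. So let $X=Y'$ be the dual of a Banach space $Y$, with the weak$^*$ topology. One may now hope that a function with small $d(f)$ can at least be turned into one with $d=0$, by convexifying it and adding a regularizing term. For separable $Y$ this is always possible: add $\e\sum_n2^{-n}\langle y_n,\cdot\rangle^2$ to $f^{**}$, with $(y_n)$ dense in the unit ball. Our main result, Theorem~\ref{main}, shows that it is impossible in general. It provides a space $Y$ and a real-valued convex admissible $f$ on $Y'$ with
\[
d(f)=1,\qquad\text{while }d(h)\ge1\text{ for every admissible $h$ that is finite on a ball.}
\]
In Theorem~\ref{dense} we identify what does survive on dual Banach spaces. If $d(f)<\infty$, then the tilts with a unique minimizer are non-meagre in every non-empty open set, both for $f$ and for all admissible $h\ge f$. These results are proved in ZFC. Assuming Jensen's principle $\diamondsuit$, Theorem~\ref{diamond} adds that ``non-meagre'' cannot be replaced by ``residual'' in Theorem~\ref{dense}, and that the number $1$ above can be replaced by any positive integer. We do not know whether $\diamondsuit$ is needed for this.

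Criteria for convexity related to \cite{RS} are due to Saint Raymond \cite{SR} and to Correa, Hantoute and P\'erez-Aros \cite{CHP}. Ma and Sun \cite{MS} study which dimensions of tilted minimizer sets occur in $\R^m$. Closest to our theorems are the results that a Banach space with a G\^ateaux smooth norm is weak Asplund (Preiss, Phelps and Namioka \cite{PPN}) and has a weak$^*$ fragmentable dual (Ribarska \cite{Ri}; see \cite{Bump} for smooth bumps). They concern the case $d=0$.

Spaces without smooth norms are classical \cite{DGZ}. However, the standard examples $\ell^\infty$ and $\ell^1(\Gamma)$, with $\Gamma$ uncountable, carry nowhere differentiable continuous convex functions. By Theorem~\ref{dense}, every real-valued admissible function on their duals therefore has $d=\infty$. Moors and Somasundaram \cite{MoS} constructed in ZFC a G\^ateaux differentiability space that is not weak Asplund. We know of no earlier space without a smooth norm in which the dimension of the sets of supporting functionals was shown to be bounded for some equivalent norm.

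Three ingredients of our proof come from earlier work. We obtain a non-fragmentable compact space by splitting points, as in Kalenda's variants of the split interval \cite{Ka}. We build dual norms from the measures of open sets, in the spirit of Smith \cite{Sm}. Lemma~\ref{slices} combines the slicing scheme of \cite{PPN,Ri} with the perturbations of Borwein and Preiss \cite{BP}. The new step is to choose the split points so that a flat part of the sphere can involve only one of them.

\medskip
\textit{Remark on notation:}
The dimension of a set is that of its affine hull. Conjugates and subdifferentials refer to the pairing of $X$ and $X'$. A proper convex function $F$ is essentially strictly convex if it is strictly convex on every convex subset of $\dom(\p F)$. Dual Banach spaces carry the weak$^*$ topology, but balls are norm balls of positive radius, and $B_{Y'}$ is the closed unit ball. A norm is $(k+1)$-smooth if the supporting functionals at each unit vector form a set of dimension at most $k$. A Banach space is a G\^ateaux differentiability space (respectively, weak Asplund) if every continuous convex function on an open convex subset is G\^ateaux differentiable on a dense (respectively, residual) subset. Points of a compact Hausdorff space $K$ are identified with their Dirac measures in $C(K)'$.

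\section{Finite Representations}

For admissible $f$, the conjugate $g=f^*$ is finite and has the directional derivatives
\begin{equation}\label{danskin}
g'(y;v)=\max_{x\in M_f(y)}\langle v,x\rangle .
\end{equation}
The inequality $\ge$ is clear. For the other one take $x_t\in M_f(y+tv)$, $0<t\le1$. Then
\[
g'(y;v)\le\langle v,x_t\rangle\le g(y+(t+1)v)-g(y+tv).
\]
Hence $f(x_t)-\langle y,x_t\rangle=t\langle v,x_t\rangle-g(y+tv)\to-g(y)$ as $t\downarrow0$. So $(x_t)$ has a cluster point in $M_f(y)$, which proves \eqref{danskin}. By separation we recover the identity of \cite[Cor.~1]{RS},
\begin{equation}\label{hull}
\p f^*(y)=\overline{\ch}\,M_f(y).
\end{equation}
In particular $d(f)=\sup_y\dim\p f^*(y)$.

\begin{proposition}\label{atoms}
Let $f$ be admissible with $d(f)\le k<\infty$. Every $x\in\dom f^{**}$ is a convex combination $\sum_i\lambda_ip_i$ of at most $k+1$ points such that $f^{**}(x)=\sum_i\lambda_if(p_i)$. In particular, $d(f)=0$ implies $f=f^{**}$ on all of $X$.
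\end{proposition}

\begin{proof}
We may assume $f\ge0$. Put $g=f^*$. Let $\e>0$ and let $L\subset X'$ be a finite-dimensional subspace with an inner product $(\cdot|\cdot)$. The function $g-\langle\cdot,x\rangle$ is bounded below by $-f^{**}(x)$. Thus $g-\langle\cdot,x\rangle+\frac\e2|\cdot|^2$ has a minimizer $y$ on $L$, and $\frac\e2|y|^2\le g(0)+f^{**}(x)$. By \eqref{danskin} and separation in $L'$, some $\tilde x\in\ch M_f(y)$ satisfies
\[
\langle v,\tilde x\rangle=\langle v,x\rangle-\e(y|v)\qquad\forall\,v\in L.
\]
Carath\'eodory's theorem gives $\tilde x=\sum_{i=0}^k\lambda_ip_i$ with $p_i\in M_f(y)$, and then
\begin{equation}\label{cost}
\sum_i\lambda_if(p_i)=\langle y,\tilde x\rangle-g(y)\le\langle y,x\rangle-g(y)\le f^{**}(x).
\end{equation}
As $\e|y|\to0$ for $\e\to0$ and $L$ is arbitrary, we obtain a net of such combinations converging weakly to $x$.

Pass to a subnet along which $\lambda_i\to\bar\lambda_i$ for all $i$, and $p_i\to\bar p_i$ whenever $\bar\lambda_i>0$. This is possible by \eqref{cost} and compactness of the sublevel sets. If $\bar\lambda_i=0$, then
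\[
t\langle v,\lambda_ip_i\rangle\le f^{**}(x)+\lambda_ig(tv)\qquad\forall\,t\in\R,\ v\in X'
\]
shows that $\lambda_ip_i\to0$ weakly. Summing over the other indices gives $x=\sum\bar\lambda_i\bar p_i$ and, by lower semi-continuity, $\sum\bar\lambda_if(\bar p_i)\le f^{**}(x)$. The reverse inequality holds because $f^{**}$ is a convex minorant of $f$.
\end{proof}

Essential strict convexity has no such extension.

\begin{proposition}\label{two}
Let $\Lambda\subset[-1,1]$ be compact with $\pm1\in\Lambda$. There is an admissible $f$ on $\R^\N$ such that every $M_f(y)$ is the image of $\Lambda$ under an injective affine map. For $\Lambda=\{-1,1\}$, every tilt has exactly two minimizers.
\end{proposition}

\begin{proof}
The dual of $\R^\N$ is the space $c_{00}$ of finitely supported sequences. For $n\ge1$ let
\[
u_n(y)=c_n\tanh(y_n)\prod_{i<n}\tanh^2(y_i),
\]
with $c_n>0$ so small that $|u_n|$ and the operator norm of its Hessian are at most $2^{-n}$. For $\sigma\in\Lambda^\N$ put $g_\sigma=\frac12\|\cdot\|_2^2+\sum_n\sigma_nu_n$. On each $\R^m\subset c_{00}$ the sum is finite, and $g_\sigma$ is smooth and convex.

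The map $(\sigma,x)\mapsto g_\sigma^*(x)$ is lower semi-continuous and $\Lambda^\N$ is compact. Hence $f=\min_\sigma g_\sigma^*$ is well defined and lower semi-continuous. It lies between $\frac12\|\cdot\|_2^2-1$ and $\frac12\|\cdot\|_2^2+1$, so it is admissible. Moreover $f^*=\max_\sigma g_\sigma$. Since
\[
g_\sigma^*(x)-\langle y,x\rangle\ge-g_\sigma(y)\ge-f^*(y),
\]
the set $M_f(y)$ consists of the gradients $\nabla g_\sigma(y)$ for those $\sigma$ that maximize $g_\sigma(y)$.

Let $N$ be the first index with $y_N=0$. For $n<N$ we have $u_n(y)\ne0$, so $\sigma_n$ must be the sign of $u_n(y)$. For $n>N$, both $u_n$ and $\nabla u_n$ vanish at $y$. Finally $u_N(y)=0$ and $\nabla u_N(y)=ae_N$ with $a>0$. Thus $M_f(y)$ is a translate of $a\Lambda e_N$.
\end{proof}

\textit{Remark:} By \eqref{hull}, every point of $\dom(\p f^{**})$ lies on a non-degenerate segment in $\dom(\p f^{**})$ on which $f^{**}$ is affine. Since $\dom f=\ell^2$, the example also lives on the dual of the incomplete normed space $(c_{00},\|\cdot\|_2)$.

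\section{Slices and Ladders}

From now on $Y$ is a Banach space. A \emph{half-space} is a set $\{x\in Y' : \langle v,x\rangle>c\}$ with $v\in Y$ and $c\in\R$. To \emph{slice} $A\subset Y'$ means to cover it by a well-ordered family of half-spaces $H_\alpha$ and to partition it into the non-empty sets among $A\cap H_\alpha\setminus\bigcup_{\alpha'<\alpha}H_{\alpha'}$. The following lemma is the source of all our lower bounds.

\begin{lemma}\label{slices}
Let $F$ be proper, convex and lower semi-continuous on $Y'$, and bounded above on a non-empty set $W$. Let $\e>0$. There are partitions $\PP_0=\{W\},\PP_1,\PP_2,\dots$ of $W$, each obtained by slicing the members of the preceding one, with the following property. If a non-empty set $D$ lies in a member of every $\PP_n$, then
\[
D\subset\p F^*(y)+\e B_{Y'}\quad\text{for some }y\in Y.
\]
\end{lemma}

\begin{proof}
To each member of $\PP_n$, $n\ge1$, we shall attach a point of $Y$. Let $A\in\PP_n$, let $A_1\supset\dots\supset A_n=A$ be the members of $\PP_1,\dots,\PP_n$ containing it, and let $y_1,\dots,y_n$ be their points. Put
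\[
\varphi_n(x,v)=F^*(v)-\langle v,x\rangle+\e\sum_{i=1}^n2^{-i}\|v-y_i\|.
\]
We slice $A$ by transfinite recursion. Let $R\ne\emptyset$ be the part not yet covered. Then $a=\inf_{R\times Y}\varphi_n$ is finite, because $F^*$ is proper and $\varphi_n(x,v)\ge-F(x)$. Choose $y_{n+1}$ so that the half-space $H=\{x:\varphi_n(x,y_{n+1})<a+4^{-n}\}$ meets $R$, and attach $y_{n+1}$ to the new member $R\cap H$. Every $x$ in this member satisfies
\begin{equation}\label{almost}
\varphi_n(x,y_{n+1})\le\varphi_n(x,v)+4^{-n}\qquad\forall\,v\in Y.
\end{equation}

A set $D$ as in the statement determines one sequence $(y_n)$. For $x\in D$ and $n\ge1$, two applications of \eqref{almost} give
\[
\varphi_n(x,y_{n+1})\le\varphi_n(x,y_n)+4^{-n}=\varphi_{n-1}(x,y_n)+4^{-n}\le\varphi_{n-1}(x,y_{n+1})+5\cdot4^{-n}.
\]
All terms are finite, so $\e\|y_{n+1}-y_n\|\le5\cdot2^{-n}$. Hence $(y_n)$ has a limit $y$. Letting $n\to\infty$ in \eqref{almost}, with lower semi-continuity of $F^*$ and the triangle inequality, we find that $y$ minimizes $F^*-\langle\cdot,x\rangle+\e\|\cdot-y\|$. The sum rule yields $x\in\p F^*(y)+\e B_{Y'}$.
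\end{proof}

\textit{Remark:} For $x\in W$ let $\xi_n(x)=(\alpha_1,\dots,\alpha_n)$ list the indices of the half-spaces that cut out the members of $\PP_1,\dots,\PP_n$ containing $x$. We well-order these tuples lexicographically. The level sets of $\xi_n$ are the members of $\PP_n$. Intersecting the $n$ half-spaces shows that
\begin{equation}\label{usc}
\xi_n\le\xi_n(x)\quad\text{on a neighbourhood of $x$ in $W$.}
\end{equation}

We turn to the combinatorial input. For an ordinal $\beta$ let $S_\beta$ be the set of ordinals $\delta<\beta$ of cofinality $\omega$. A \emph{ladder system} on $\beta$ assigns to each $\delta\in S_\beta$ a strictly increasing sequence $\eta_\delta=(\eta_\delta(n))_{n\ge0}$ with supremum $\delta$. We write $\eta_\delta|n$ for its initial segment of length $n$, and $\Delta(b,b')$ for the length of the longest common initial segment of two distinct sequences.

Fix an integer $q\ge2$. Call $A\subset S_\beta$ \emph{thin} if there are $m\ge0$ and $i\in\Z_q=\Z/q\Z$ such that, for distinct $\delta,\delta'\in A$,
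\[
\Delta(\eta_\delta,\eta_{\delta'})\ge m\implies\Delta(\eta_\delta,\eta_{\delta'})\equiv i\pmod q.
\]
A countable union of thin sets is \emph{$\sigma$-thin}.

\begin{lemma}\label{ladder}
There is a ladder system on some $\beta\le\omega_2$ such that $S_\gamma$ is $\sigma$-thin for every $\gamma<\beta$, but $S_\beta$ is not.
\end{lemma}

\begin{proof}
Shelah's club guessing theorem, a result of ZFC, provides a ladder system on $\omega_2$ such that every closed unbounded subset of $\omega_2$ contains the range of some $\eta_\delta$; see \cite[Ch.~III]{Sh} or \cite[Sect.~2]{AM}. It suffices to prove that $S_{\omega_2}$ is not $\sigma$-thin, for then we take the least $\beta$ such that $S_\beta$ is not $\sigma$-thin.

Let $S_{\omega_2}=\bigcup_{j\in\N}A_j$. If a finite sequence $s$ is extended by some ladder $\eta_\delta$ with $\delta\in A_j$, and all such ladders have the same next entry, call this entry $\theta_j(s)$. Consider the ordinals $\alpha<\omega_2$ such that $\theta_j(s)<\alpha$ whenever $\theta_j(s)$ is defined and all entries of $s$ are below $\alpha$. They contain a closed unbounded set, and hence the range of some $\eta_\delta$. Say $\delta\in A_j$.

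If $\theta_j(\eta_\delta|n)$ were defined, it would be both equal to and less than $\eta_\delta(n)$. So for every $n$ there is $\delta'\in A_j$ with $\Delta(\eta_\delta,\eta_{\delta'})=n$. Thus $A_j$ is not thin.
\end{proof}

Each ladder system on an ordinal $\beta$ gives rise to a compact space. Let $T$ be the set of finite strictly increasing sequences in $\beta$, and let $\overline T$ consist of these and the strictly increasing sequences of length $\omega$. Identifying a sequence with the set of its finite initial segments makes $\overline T$ a closed subset of $\{0,1\}^T$. Put
\begin{equation}\label{K}
K=\big\{(b,c)\in\overline T\times\Z_q^{S_\beta} : c(\delta)\equiv\Delta(b,\eta_\delta)\text{ for all $\delta$ with }\eta_\delta\ne b\big\}.
\end{equation}
As $\Delta(\cdot,\eta_\delta)$ is locally constant off $\eta_\delta$, the set $K$ is closed and hence compact. The fibre over $\eta_\delta$ is $K_\delta=\{\delta^l:l\in\Z_q\}$, where $\delta^l$ has $c(\delta)=l$. All other fibres are singletons.

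For $s\in T$ define the clopen \emph{cone} $[s]=\{(b,c)\in K: b\text{ extends }s\}$. The clopen sets
\[
N(\delta,l,m)=[\eta_\delta|m]\cap\{c(\delta)=l\},\qquad m\ge0,
\]
decrease to $\{\delta^l\}$, so they form a neighbourhood base at $\delta^l$. For $\delta'\ne\delta$ and $p\in K_{\delta'}$,
\begin{equation}\label{nbhd}
p\in N(\delta,l,m)\iff\Delta(\eta_\delta,\eta_{\delta'})\ge m\ \text{ and }\ \Delta(\eta_\delta,\eta_{\delta'})\equiv l .
\end{equation}

A measure may charge many fibres $K_\delta$. In the next lemma, mass on one fibre activates terms of the norm that determine the measure on all earlier fibres.

\begin{lemma}\label{norm}
Suppose that $S_\gamma$ is $\sigma$-thin for every $\gamma<\beta$. Then $C(K)'$ has an equivalent dual norm such that every convex subset of its unit sphere has dimension at most $q-1$. The square $f$ of this norm is admissible with $d(f)\le q-1$.
\end{lemma}

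\begin{proof}
\emph{Step 1: Separating open sets.} Let $A$ be thin with parameters $m,i$, and let $l\ne i$. By \eqref{nbhd}, for each $\delta\in A$ the open set $\bigcup_{\delta'\in A}N(\delta',l,m)$ meets $K_\delta$ exactly in $\delta^l$. Hence for each $\gamma<\beta$ there are open sets $O_{\gamma,j}$, $j\ge1$, such that
\begin{equation}\label{separate}
\text{for $\delta\in S_\gamma$, at least $q-1$ singletons occur among the sets $O_{\gamma,j}\cap K_\delta$.}
\end{equation}

\emph{Step 2: The norm.} For open $O\subset K$ the functions
\[
\mu^\pm(O)=\sup\Big\{\pm\int v\,d\mu : v\in C(K),\ 0\le v\le\chi_O\Big\}
\]
of $\mu\in C(K)'$ are convex and lower semi-continuous. Writing $|s|$ for the length of $s$, set
\[
\Psi_O(\mu)=\sum_{s\in T}2^{-|s|-1}\big(\mu^+(O\cap[s])^2+\mu^-(O\cap[s])^2\big),\qquad R_\gamma=\sum_{j\ge1}2^{-j}\Psi_{O_{\gamma,j}}.
\]
Distinct cones of equal length are disjoint, so both functions are at most $\|\mu\|^2$. For non-empty $s\in T$, $j\ge1$ and $\|\mu\|\le1$, define
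\begin{align*}
w_{s,j}(\mu)&=\max\Big\{0,\ |\mu|([s])+\frac{R_{\max s}(\mu)-1}{j}\Big\},\\
F(\mu)&=\|\mu\|^2+\Psi_K(\mu)+\sum_{j\ge1}\sum_{s\ne\emptyset}2^{-j-|s|}w_{s,j}(\mu)^2 .
\end{align*}
These functions are even, convex and lower semi-continuous on the unit ball. Since $w_{s,j}(\mu)\le|\mu|([s])$, we have $\|\mu\|^2\le F(\mu)\le3\|\mu\|^2$. Therefore $\{F\le1\}$ is the unit ball of an equivalent dual norm. Being convex and bounded, $F$ is norm continuous on $\{\|\mu\|<1\}$, a set which contains $\{F<1\}$. Consequently $F=1$ on the new unit sphere.

\emph{Step 3: At most one fibre varies.} Let $Q$ be a non-empty convex set on which $F$ is constant. We use two elementary facts. If a convergent sum of non-negative convex functions is affine on $Q$, then so is each term. If $w\ge0$ is convex and $w^2$ is affine on $Q$, then $w$ is constant on $Q$.

Thus every $w_{s,j}$ is constant on $Q$. Also, whenever $\Psi_O$ is affine on $Q$, the numbers $\mu^\pm(O\cap[s])$ do not depend on $\mu\in Q$. Taking $s=\eta_\delta|n$ and $n\to\infty$, neither does $\mu(O\cap K_\delta)$. In particular this applies to $O=K$.

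Call $\delta$ \emph{variable} if the measures in $Q$ do not all have the same restriction to $K_\delta$. Suppose that $\delta$ is variable and that $\delta'\in S_\beta$ is smaller than $\delta$. Choose $n$ with $\gamma=\eta_\delta(n)>\delta'$ and put $s=\eta_\delta|(n+1)$. Some measure in $Q$ charges $K_\delta$, so the constant value $a$ of $|\mu|([s])$ is positive. For $j>1/a$ we get
\[
w_{s,j}=a+(R_\gamma-1)/j\quad\text{on }Q.
\]
Hence $R_\gamma$ is constant on $Q$, and each of its summands is affine there. By \eqref{separate}, at least $q-1$ of the point masses on $K_{\delta'}$ are constant on $Q$. So is the total mass $\mu(K_{\delta'})$, and therefore $\delta'$ is not variable. This proves that at most one ordinal is variable.

\emph{Step 4: Conclusion.} Suppose that $\mu,\nu\in Q$ agree on every $K_\delta$. They also agree on all cones. Together with $\emptyset$, the cones form an intersection-stable family containing $K$, so $\mu$ and $\nu$ agree on the $\sigma$-algebra $\mathcal A$ that the cones generate. The set $\{c(\delta)=l\}$ differs from a member of $\mathcal A$ only by the point $\delta^l$. It follows that $\mu$ and $\nu$ agree on all finite intersections of cones and sets $\{c(\delta)=l\}$. By the Stone--Weierstrass theorem, $\mu=\nu$.

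So either $Q$ is a point, or restriction to the one variable fibre embeds $Q$ affinely into the signed measures of a fixed total mass on $q$ points. In both cases $\dim Q\le q-1$.

Finally, $f$ is admissible by the Banach--Alaoglu theorem. It is affine on the convex set $M_f(y)$, so the new norm is constant there, and $\dim M_f(y)\le q-1$.
\end{proof}

\section{The Main Theorem}

We can now combine the three lemmas.

\begin{theorem}\label{main}
There is a compact Hausdorff space $K$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $C(K)'$ has an equivalent dual norm whose unit sphere contains no non-degenerate triangle. Its square $f$ is admissible, and every $M_f(y)$, $y\in C(K)$, is a point or a segment.
\item No weak$^*$ lower semi-continuous, essentially strictly convex function on $C(K)'$ is finite on a ball. Every admissible $h$ that is finite on a ball has $d(h)\ge1$.
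\end{enumerate}
In particular, $C(K)$ has an equivalent $2$-smooth norm but no equivalent G\^ateaux smooth norm.
\end{theorem}

\begin{proof}
Take $q=2$, the ladder system of Lemma~\ref{ladder} and the space \eqref{K}. Then (i) is Lemma~\ref{norm}.

Suppose that (ii) fails. Then there is a proper, convex, lower semi-continuous $F$, finite on a ball, such that no $\p F^*(y)$ has two elements. For the first assertion this holds because $\p F^*(y)$ is a convex subset of $\dom(\p F)$ on which $F$ is affine. For the second, take $F=h^{**}$ and use \eqref{hull}. The function $F$ is norm continuous in the interior of its domain. After a translation and a dilation we may thus assume that it is bounded on the unit ball.

Apply Lemma~\ref{slices} with $W=K$ and $\e=1/2$. Let $\delta\in S_\beta$. The measures $\delta^0$ and $\delta^1$ are at distance $2$, so some $\PP_n$ separates them. Choose $i\in\Z_2$ with $\xi_n(\delta^{1-i})<\xi_n(\delta^i)$. By \eqref{usc}, there is $m$ such that
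\[
\xi_n\le\xi_n(\delta^l)\quad\text{on }N(\delta,l,m),\qquad l=0,1.
\]

Let $\delta\ne\gamma$ in $S_\beta$ have the same triple $(n,i,m)$, and suppose that $\Delta(\eta_\delta,\eta_\gamma)\ge m$. If $l$ is the parity of $\Delta(\eta_\delta,\eta_\gamma)$, then \eqref{nbhd} gives $\gamma^i\in N(\delta,l,m)$ and $\delta^i\in N(\gamma,l,m)$. Consequently
\[
\xi_n(\gamma^i)\le\xi_n(\delta^l)\le\xi_n(\delta^i)\le\xi_n(\gamma^l)\le\xi_n(\gamma^i).
\]
Equality holds throughout, which forces $l=i$. So the ordinals with a given triple form a thin set, and $S_\beta$ is $\sigma$-thin. This contradicts Lemma~\ref{ladder}.

For the last sentence, consider any equivalent norm on $C(K)$ and let $h$ be half the square of its dual norm. At a unit vector $y$, the set of supporting functionals is $M_h(y)$. Now apply (i) and (ii).
\end{proof}

Uniqueness for all tilts is therefore out of reach. Uniqueness for many tilts, however, is automatic.

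\begin{theorem}\label{dense}
Let $Y$ be a Banach space and let $f,h$ be admissible on $Y'$. Assume that $d(f)<\infty$ and that $f^{**}$ is bounded above on each sublevel set of $h$, as is the case if $h\ge f$. Then the set of $y$ for which $M_h(y)$ is a singleton is non-meagre in every non-empty open subset of $Y$.
\end{theorem}

\textit{Remark:} With $h=f$, this excludes the behaviour of Proposition~\ref{two} on dual Banach spaces. Conversely, that proposition shows that completeness of $Y$ cannot be omitted.

\begin{proof}
Put $k=d(f)$, $m=k+1$ and $u=h^*$. The convex function $u$ is finite and lower semi-continuous, hence locally Lipschitz. Let
\[
V(z)=\lin\big(\p u(z)-\p u(z)\big).
\]
By \eqref{hull}, $M_h(z)$ is a singleton if and only if $V(z)=\{0\}$. Suppose that this happens only on a meagre subset of an open ball $U$. We may assume that $u$ is Lipschitz on $U$. Then $h(x)=\langle z,x\rangle-u(z)$ is bounded for $z\in U$ and $x\in M_h(z)$. By \eqref{hull}, $\p u(U)$ lies in a sublevel set $W$ of $f^{**}$.

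\emph{Step 1: Generic averages have dimension at most $k$.} For $\mathbf z=(z_1,\dots,z_m)\in U^m$ put $\Phi(\mathbf z)=\frac1m\sum_i\p u(z_i)\subset W$. Let $O\subset U^m$ be open, and let $\Phi(\mathbf z)$ meet the half-space $H=\{\langle v,\cdot\rangle>c\}$ for some $\mathbf z\in O$. Monotonicity of $\p u$ gives $\Phi(z_1+tv,\dots,z_m+tv)\subset H$ for small $t>0$. Moreover
\[
\min_{\Phi(\mathbf z)}\langle v,\cdot\rangle=-\frac1m\sum_iu'(z_i;-v)
\]
is lower semi-continuous in $\mathbf z$. So $\Phi(O')\subset H$ for some non-empty open $O'\subset O$.

Apply Lemma~\ref{slices} to $f^{**}$ and $W$. If $\Phi(O)$ lies in a member of $\PP_n$, take for $H$ the first half-space in the slicing of that member which meets $\Phi(O)$. Then $\Phi(O')$ lies in a member of $\PP_{n+1}$. By induction, for each $n$ the open sets that $\Phi$ maps into a single member of $\PP_n$ have dense union.

Intersect these unions over all $n$ and all $\e=1/j$. For $\mathbf z$ in the intersection, $\Phi(\mathbf z)$ lies arbitrarily close to affine subspaces of dimension at most $k$. Affine independence of finitely many points is stable under small perturbations, so $\dim\Phi(\mathbf z)\le k$. We obtain a dense $G_\delta$ set $G\subset U^m$ on which
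\begin{equation}\label{generic}
V(z_i)\ne\{0\}\ \text{ for all }i,\qquad\dim\big(V(z_1)+\dots+V(z_m)\big)\le k.
\end{equation}

\emph{Step 2: A separable subspace.} Construct increasing countable $\mathbb Q$-linear subspaces $Z_n\subset Y$, starting from one that meets $U$. For each element of $(U\cap Z_n)^m$ choose a sequence in $G$ converging to it. Put into $Z_{n+1}$ every coordinate $z$ of the chosen tuples, together with finitely many vectors that separate the points of $V(z)$. Let $Z$ be the closure of $\bigcup_nZ_n$ and let $U_0=U\cap Z$. Then $G\cap U_0^m$ is a dense $G_\delta$ in $U_0^m$, and $V(z)\cap Z^\perp=\{0\}$ for all $z$ in a dense subset $D$ of $U_0$.

\emph{Step 3: Independent directions.} By Mazur's theorem, $u|_Z$ is G\^ateaux differentiable on a residual subset of $U_0$. At these points $V(z)\subset Z^\perp$.

On the other hand, let $L\subset Z^\perp$ be a finite-dimensional subspace. For $j\ge1$, consider the set of $z\in U_0$ such that $\p u(z)-\p u(z)$ contains an element of $L$ of norm $1/j$. It is closed in $U_0$, since spheres in $L$ are compact and $\p u$ is bounded on $U$ with norm-to-weak$^*$ closed graph. It misses $D$, so it is nowhere dense. As $\p u(z)-\p u(z)$ is convex and symmetric, the union of these sets is $\{z\in U_0:V(z)\cap L\ne\{0\}\}$. This set is therefore meagre.

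By the Kuratowski--Ulam theorem we can now choose $z_1,\dots,z_m\in U_0$ successively so that $(z_1,\dots,z_m)\in G$ and
\[
V(z_i)\subset Z^\perp,\qquad V(z_i)\cap\big(V(z_1)+\dots+V(z_{i-1})\big)=\{0\}.
\]
Indeed, for $i<m$ we also require that the section of $G\cap U_0^m$ over $(z_1,\dots,z_i)$ be residual, and at each step only a meagre set of points is excluded. Since $m>k$, this contradicts \eqref{generic}.
\end{proof}

\begin{corollary}\label{gds}
If the dual of a Banach space $Y$ carries an admissible $f$ that is finite on a ball and has $d(f)<\infty$, then $Y$ is a G\^ateaux differentiability space. This applies to every Banach space with a $k$-smooth norm for some finite $k$.
\end{corollary}

\begin{proof}
A continuous convex function agrees locally with a Lipschitz convex function $u$ on $Y$. Then $h=u^*$ is admissible, has bounded domain and satisfies $h^*=u$. After a translation and a dilation of its variable, $f^{**}$ is bounded on $\dom h$. By Theorem~\ref{dense} and \eqref{hull}, $\p u$ is a singleton on a dense set. For a $k$-smooth norm, let $f$ be the square of the dual norm.
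\end{proof}

A more careful choice of ladders shows that ZFC, if consistent, cannot improve Theorem~\ref{dense} or Corollary~\ref{gds} to residual sets.

\begin{theorem}\label{diamond}
Assume $\diamondsuit$ and let $k\ge1$. There is a compact Hausdorff space $K$ such that:
\begin{enumerate}[label=(\roman*)]
\item The minimum of $d(h)$ over all admissible $h$ on $C(K)'$ that are finite on a ball equals $k$. It is attained by the square of an equivalent dual norm.
\item For the admissible function that is $0$ on $K$ and $\infty$ elsewhere, the tilts with a unique minimizer do not form a residual set. In particular, $C(K)$ is not weak Asplund.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\beta=\omega_1$ and $q=k+1$. Write $T_\delta$ for the sequences in $T$ with all entries below $\delta$. A subset of $T$ or $T_\delta$ is called dense if it contains an extension of every element of that tree.

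By $\diamondsuit$ there are sets $D_n^\delta\subset T_\delta$ such that, for every sequence of sets $D_n\subset T$, stationarily many $\delta$ satisfy $D_n\cap T_\delta=D_n^\delta$ for all $n$. If $\delta\in S_{\omega_1}$ and all $D_n^\delta$ are dense in $T_\delta$, build $\eta_\delta$ by alternately extending into $D_n^\delta$ and beyond the $n$-th term of a fixed sequence cofinal in $\delta$. Choose the other ladders arbitrarily. If all $D_n$ are dense in $T$, their traces are dense in $T_\delta$ for a closed unbounded set of $\delta$. Hence some ladder has an initial segment in every $D_n$.

Let $K$ be given by \eqref{K}. The points over finite sequences are dense in $K$. By compactness, a neighbourhood of the point over $s\in T$ contains $[t]$ for all but finitely many immediate successors $t$ of $s$. So every non-empty open set contains a cone. If $\UU$ is a family of open sets with dense union, it follows that $\{s:[s]\text{ lies in a member of }\UU\}$ is dense in $T$. We conclude:
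\begin{itemize}
\item[$(*)$] Given countably many families of open subsets of $K$, each with dense union, some fibre $K_\delta$ lies in a member of each family.
\end{itemize}

(i) Countable sets are $\sigma$-thin, so Lemma~\ref{norm} gives the upper bound. Let $h$ be admissible and finite on a ball. As before, we may assume that $h^{**}$ is bounded on the unit ball. Apply Lemma~\ref{slices} to $h^{**}$ and $W=K$ for each $\e=1/j$. By \eqref{usc}, the points at which $\xi_n$ is least within a given non-empty open set form an open set. Thus the interiors of the members of $\PP_n$ have dense union. By $(*)$, some $K_\delta$ lies arbitrarily close to sets of the form $\p h^*(y)$. It consists of $k+1$ affinely independent measures, so $d(h)\ge k$.

(ii) The tilts in question are the $y\in C(K)$ with exactly one maximum point. By \eqref{hull}, they are the points of G\^ateaux differentiability of $y\mapsto\max_Ky$. If they form a residual set, then $K$ has a dense completely metrizable subspace $E$, by a theorem of \v Coban and Kenderov (see \cite{CKR}). Fix a compatible metric on $E$ and write $E=\bigcap_nE_n$ with $E_n$ open in $K$. The open sets $O\subset E_n$ for which $O\cap E$ has diameter less than $1/n$ have dense union. By $(*)$, some $K_\delta$ lies in $E$ and has diameter zero. This is impossible, as $K_\delta$ has $k+1\ge2$ points.
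\end{proof}

\end{document}
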